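# Sparse Differential Network Estimation Using Square-Root Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference between two inverse covariance matrices records how a Gaussian graphical model changes from one population to another. This difference can be sparse even when both matrices are dense. We determine, up to one logarithmic factor, how many samples are needed to recover it. For well-conditioned $p$-variate populations with $s$ changes of constant size, the answer is $\log p+\sqrt{s\log p}$. The earlier guarantees known to us require at least order $s\log p$ samples, and the earlier lower bounds are logarithmic. Our estimator runs in polynomial time and needs no incoherence condition. It exploits the Kronecker structure of a quadratic model and updates only a set of free variables. Our lower bound holds even when every node takes part in at most one change. We also determine the minimax rate in Frobenius norm up to logarithmic factors.

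## 1 Introduction

Many studies of networks are comparisons. One measures gene expression in healthy and diseased tissue, or brain activity before and after treatment, and asks which interactions have changed. In the Gaussian model we observe $n$ samples from each of $\mathcal N(0,A)$ and $\mathcal N(0,B)$ in $\mathbb R^p$, and the target is the *differential network*
$$\Delta=B^{-1}-A^{-1}.$$
The two networks may have hubs or many weak edges, in which case methods for sparse graphs do not apply to either one. For this reason Zhao, Cai and Li (2014) proposed to assume only that $\Delta$ is sparse, and to estimate it directly.

A single well-conditioned graph with bounded degree and edges of constant strength can be learned from $O(\log p)$ samples, however many edges it has. The guarantees for direct estimation are much weaker, since they grow at least linearly with the total number $s$ of changes. If each node changes one edge, they call for more samples than there are variables. This leaves a basic problem open: *does the cost of learning a sparse change depend on its degree, on its total size, or on something else?*

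There are two obstacles to using $n\ll s$ samples. First, the natural loss is a quadratic whose Hessian is a Kronecker product of two sample covariance matrices. When $n<\min\{s,p\}$ this Hessian annihilates some $s$-sparse matrices, so the usual restricted eigenvalue condition fails. Second, estimating the $s$ nonzero entries incurs a Frobenius error of order $\sqrt{s/n}$ even if their positions are known. This exceeds the size of a single change, so a Frobenius bound cannot establish exact recovery.

In this paper we show that the cost is the *square root* of the total size. Suppose that the nonzero entries of $\Delta$ have magnitude at least $\theta$, that $\|\Delta\|_F\le F$, and that the condition numbers are bounded. We prove that order
$$\frac{\log p}{\theta^2}+\frac{F\sqrt{\log p}}{\theta}\tag{1}$$
samples are necessary for recovering the support of $\Delta$. We also give an algorithm, QUIDD (QUadratic Iteration for Direct Difference estimation), which succeeds with only a factor $O(\log(2F/\theta))$ more.

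Our quadratic model shares its Kronecker structure with the QUIC algorithm of Hsieh, Sustik, Dhillon and Ravikumar (2013). They observe that when a quadratic model has a Kronecker Hessian, each coordinate of its gradient is an inner product with one column of a cached half product. They use this to save time, and the same form appears in our bound on sampling error. The error in a coordinate depends on one row and one column of the half products, while the rest of the matrix contributes only at order $1/n$. Thresholding, which resembles their division of the variables into *free* and *fixed* sets, then keeps most of the sampling error out of the iterates.

Section 2 gives the setup and reviews earlier work. Section 3 describes the algorithm, and Section 4 proves its guarantees for recovery and estimation. Section 5 proves the lower bounds. The results are theoretical, and we have not optimized their dependence on the condition number.

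**Notation.** We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_F$, while $\|X\|_1$ and $\|X\|_\infty$ are entrywise norms. For a vector, $\|\mathbf v\|$ is the Euclidean norm. The map $P_S$ sets all entries outside an index set $S$ to zero, and $x_+=\max\{x,0\}$. For a random variable, $\|Z\|_{L_q}=(\mathbb E|Z|^q)^{1/q}$. For $q\ge2$, the inequalities of Minkowski and Markov give
$$\Big\|\Big(\sum_kZ_k^2\Big)^{1/2}\Big\|_{L_q}^2\le\sum_k\|Z_k\|_{L_q}^2,\qquad \Pr\big(|Z|>e\|Z\|_{L_q}\big)\le e^{-q}.\tag{2}$$

## 2 Background and Related work

The two samples are independent. We take the means to be zero, since unknown means can be removed by differencing pairs of observations. Our only assumption on the individual populations is
$$\kappa^{-1}I\preceq A\preceq I,\qquad \kappa^{-1}I\preceq B\preceq I.\tag{3}$$
Let $S$ be the support of $\Delta$. We consider two classes of pairs $(A,B)$ that satisfy (3) and $\|\Delta\|_F\le F$.

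- In the *recovery class* $\mathcal R(\kappa,\theta,F)$, where $0<\theta\le\min\{1,F\}$, we require $|\Delta_{ij}|\ge\theta$ for all $(i,j)\in S$.
- In the *estimation class* $\mathcal E(\kappa,s,F)$, where $s\ge1$, we require $|S|\le s$.

Direct estimation rests on the identity
$$A\Delta B=A-B.\tag{4}$$
Zhao, Cai and Li (2014) minimize the $\ell_1$ norm subject to a sample version of (4). Under a mutual incoherence condition, their entrywise error is of order $(1+\|\Delta\|_1)\sqrt{\log p/n}$. Since $\|\Delta\|_1\ge |S|\theta$, recovery by this bound takes order $|S|^2\log p$ samples. Yuan et al. (2017) and Jiang, Wang and Leng (2018) minimize an $\ell_1$-penalized quadratic loss associated with (4). They prove recovery under irrepresentability conditions, which do not follow from (3). Xu and Gu (2016) and Cai and Zhang (2021) obtain the Frobenius rate $\sqrt{s\log p/n}$ when $n\gtrsim s\log p$ and $\Delta$ has bounded $\ell_1$ or Frobenius norm. The density-ratio method of Liu et al. (2017) is analyzed for $n\gtrsim s^2\log p$.

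In the other direction, Gangrade, Nazer and Saligrama (2017) prove lower bounds for change detection. For Gaussian models with fixed signal strength, these are logarithmic in $p$. We know of no earlier guarantee for dense populations with $n\ll s\le p$, and of no lower bound polynomial in $s$ for changes of bounded degree.

The closest square-root phenomenon is in sketching. Dasarathy et al. (2015) recover a matrix with $d$ nonzeros per row and column from a two-sided sketch of side length about $\sqrt{dp}\log p$. They design the sketching matrices. Here the two factors come from unknown dense distributions, and both sides of (4) are noisy.

Several of our tools are borrowed. The thresholding function is the firm shrinkage of Gao and Bruce (1997), which corresponds to the concave penalty of Zhang (2010). Loh and Wainwright (2017) showed that such penalties can remove incoherence conditions. Drawing fresh samples at each iteration is a standard device, used for example by Jain, Netrapalli and Sanghavi (2013). Our lower bounds conceal an entry of a precision matrix behind undetectable correlations, as Ren et al. (2015) do for one population. They use dense alternatives of the kind studied by Ingster, Tsybakov and Verzelen (2010).

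## 3 Quadratic Iteration Method

Define $H(D)=ADB$ on all $p\times p$ matrices. This operator is self-adjoint, and its eigenvalues are products of eigenvalues of $A$ and $B$. Writing $\mu=\kappa^{-2}$, we therefore have
$$\|D-H(D)\|_F\le(1-\mu)\|D\|_F.\tag{5}$$
By (4), $\Delta$ minimizes $\frac12\langle D,H(D)\rangle-\langle A-B,D\rangle$. This is the quadratic model of QUIC, except that the two Kronecker factors differ.

We split each sample into $T$ batches of size $b$, and use a new pair of batches in each iteration. If $\hat A$ and $\hat B$ are their sample covariance matrices, the estimated gradient is
$$G(D)=\hat AD\hat B-\hat A+\hat B=H(D-\Delta)+\xi(D),\tag{6}$$
where
$$\xi(D)=N(D)-(\hat A-A)+(\hat B-B),\qquad N(D)=\hat AD\hat B-ADB.$$
We add a subscript $t$ when the iteration matters.

Each iteration computes (6), updates the free variables, and limits the weight of every row and column. The next three subsections describe these steps. We will establish three properties:

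- **P1.** The norm $\|D\|_F$ enters the error of a gradient coordinate only at order $1/b$.
- **P2.** An ideal sequence, which starts at $\Delta$ and updates only the variables in $S$, stays entrywise close to $\Delta$ and has a small gradient in every coordinate.
- **P3.** The actual iterates approach the ideal sequence geometrically.

Property P3 overcomes the second obstacle in the introduction. Both sequences may be far from $\Delta$ in Frobenius norm, but their errors eventually coincide.

### 3.1 Computing the Gradient

As in QUIC, we form the half product $U=D\hat B$. Then
$$G_{ij}(D)=\hat{\mathbf a}_i^T\mathbf u_j-\hat A_{ij}+\hat B_{ij},$$
where $\hat{\mathbf a}_i$ and $\mathbf u_j$ are columns of $\hat A$ and $U$. Each coordinate costs $O(p)$ operations. For fixed $D$ the two columns are also independent, so we can analyze them one at a time. We begin with a lemma about a single population.

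**Lemma 1.** *There is an absolute constant $c_0\ge1$ with the following property. Let $\hat\Sigma$ be the sample covariance of $b$ draws from $\mathcal N(0,\Sigma)$, where $\Sigma\preceq I$, and let $2\le q\le b$. For fixed matrices $C,D$ and a fixed vector $\mathbf v$,*
$$\|\langle C,\hat\Sigma-\Sigma\rangle\|_{L_q}\le c_0\sqrt{q/b}\,\|C\|_F,\tag{7}$$
$$\big\|\,\|D(\hat\Sigma-\Sigma)\mathbf v\|\,\big\|_{L_q}\le c_0\|\mathbf v\|\,\frac{\|D\|_F+\sqrt q\,\|D\|_2}{\sqrt b}.\tag{8}$$

*Proof.* Replacing $C,D,\mathbf v$ by $\Sigma^{1/2}C\Sigma^{1/2}$, $D\Sigma^{1/2}$, $\Sigma^{1/2}\mathbf v$ increases none of their norms. So we may take $\Sigma=I$ and $\hat\Sigma=X^TX/b$, where $X$ has independent standard normal entries. Below, $c$ denotes an absolute constant.

For (7), symmetrize $C$ and let $\chi_i$ be its eigenvalues. The variable is distributed as $b^{-1}\sum_{k,i}\chi_i(X_{ki}^2-1)$. By Bernstein's inequality its $L_q$ norm is at most $c(\sqrt{qb}\,\|C\|_F+q\|C\|_2)/b$. Since $q\le b$, this proves (7).

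For (8), take $\|\mathbf v\|=1$ and put $P=I-\mathbf v\mathbf v^T$. Since $X\mathbf v$ and $XP$ are independent, $(\hat\Sigma-I)\mathbf v$ is distributed as
$$\Big(\frac{\|X\mathbf v\|^2}{b}-1\Big)\mathbf v+\frac{\|X\mathbf v\|}{b}\,P\mathbf g,$$
where $\mathbf g$ is an independent standard normal vector. By (7), the first term contributes at most $c\sqrt{q/b}\,\|D\|_2$. Gaussian concentration bounds the $L_q$ norm of $\|X\mathbf v\|$ by $\sqrt b+c\sqrt q$, and that of $\|DP\mathbf g\|$ by $\|D\|_F+c\sqrt q\|D\|_2$. Independence now gives (8). ∎

Set $c_1=c_0^2$.

**Proposition 1 (Property P1).** *For fixed matrices $Q,D$ and $2\le q\le b$,*
$$\|\langle Q,N(D)\rangle\|_{L_q}\le c_1\sqrt{\frac qb}\left(\|QBD^T\|_F+\|D^TAQ\|_F+\|Q\|_F\frac{\|D\|_F+\sqrt q\|D\|_2}{\sqrt b}\right).\tag{9}$$
*In particular,*
$$\|N(D)_{ij}\|_{L_q}\le c_1\sqrt{\frac qb}\left(\|DB\mathbf e_j\|+\|D^TA\mathbf e_i\|+\frac{\|D\|_F+\sqrt q\|D\|_2}{\sqrt b}\right).\tag{10}$$

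*Proof.* Expanding the product gives
$$\langle Q,N(D)\rangle=\langle QBD^T,\hat A-A\rangle+\langle D^TAQ,\hat B-B\rangle+\langle Q(\hat B-B)D^T,\hat A-A\rangle.$$
Apply (7) to each term, conditioning on $\hat B$ in the third. It remains to bound the $L_q$ norm of $\|Q(\hat B-B)D^T\|_F$. The square of this quantity is $\sum_i\|D(\hat B-B)\mathbf q_i\|^2$, where $\mathbf q_i$ are the rows of $Q$. Thus (8) and (2) give (9). Taking $Q=\mathbf e_i\mathbf e_j^T$ gives (10). ∎

### 3.2 Selecting the Free Variables

Let $\lambda=\mu\theta/16$, and define
$$\varphi(x)=\operatorname{sign}(x)\min\big\{|x|,\ (1+\mu/4)(|x|-\lambda)_+\big\}.\tag{11}$$
This function is $(1+\mu/4)$-Lipschitz, vanishes on $[-\lambda,\lambda]$, and equals $x$ whenever $|x|\ge\theta/2$. We update all coordinates simultaneously by
$$Z_{ij}=\varphi\big(D_{ij}-G_{ij}(D)\big).$$

Following QUIC, call $(i,j)$ *fixed* if $D_{ij}=0$ and $|G_{ij}(D)|\le\lambda$, and *free* otherwise. A fixed variable stays at zero and receives no noise. Unlike soft thresholding, $\varphi$ leaves large entries unchanged. This matters because the dense operator $H$ could combine small biases from many entries into a large error in one coordinate.

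### 3.3 Controlling the Rows and Columns

By (10), a row or column of the gradient may be very noisy when the corresponding half product is large. We limit the damage with a constraint that $\Delta$ satisfies.

Condition (3) gives $\|\Delta\|_2\le\kappa$, so every row and column of $\Delta$ has Euclidean norm at most $\kappa$. Let $d$ be the largest number of nonzeros in a row or column. In the recovery class,
$$d\le\kappa^2/\theta^2,\qquad |S|\le F^2/\theta^2,\tag{12}$$
and every row and column has $\ell_1$ norm at most $\kappa^2/\theta$. Put $L=2\kappa^2/\theta$ and
$$\mathcal K=\Big\{D:\ \max_i\sum_j|D_{ij}|\le L,\ \ \max_j\sum_i|D_{ij}|\le L,\ \ \|D\|_F\le2F\Big\}.$$
Every $D\in\mathcal K$ has $\|D\|_2\le L$, by Schur's test.

We end each iteration by projecting $Z$ onto $\mathcal K$ in Frobenius norm. The projection preserves zeros, so it involves only the free variables. It is a convex program that can be solved to accuracy $\zeta$ in time polynomial in the problem size and $\log(1/\zeta)$.

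For a failure probability $\delta\in(0,1)$, we set
$$T=\Big\lceil2\kappa^2\log\frac{16F}{\delta\theta}\Big\rceil,\qquad q=\log\frac{8Tp^2}{\delta},\qquad \rho=\frac{\mu^2}{2100\,c_1},\qquad \zeta=\frac{\delta\mu\theta}{32},$$
and $b=\lceil\kappa^2q/(\rho\theta)^2+F\sqrt q/(\rho\theta)\rceil$. Then $\max\{2,2\log p\}\le q\le b$, and
$$\sqrt{q/b}\le\rho\theta/\kappa,\qquad F\sqrt q/b\le\rho\theta.\tag{13}$$

> **Algorithm 1: QUIDD**
>
> **Input:** $Tb$ samples from each population, and $\kappa,\theta,F,\delta$.
>
> **Output:** An estimate $\hat\Delta$.
>
> 1. Set $D_0=0$.
> 2. For $t=0,\dots,T-1$:
>    - Form $\hat A_t,\hat B_t$ from new batches. Compute $U=D_t\hat B_t$ and $G_t(D_t)$.
>    - Set $Z=\varphi(D_t-G_t(D_t))$ on the free set and $Z=0$ on the fixed set.
>    - Choose $D_{t+1}\in\mathcal K$ within Frobenius distance $\zeta$ of the projection of $Z$ onto $\mathcal K$.
> 3. Obtain $\hat\Delta$ from $D_T$ by setting to zero the entries of magnitude at most $\theta/2$.

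The iterates need not be symmetric.

## 4 Convergence Analysis

We first prove that Algorithm 1 recovers every change. We then treat estimation without a minimum signal strength.

### 4.1 Recovery Guarantee

Fix a pair in $\mathcal R(\kappa,\theta,F)$. The ideal sequence uses the same batches as the algorithm:
$$\bar D_0=\Delta,\qquad \bar D_{t+1}=\bar D_t-P_SG_t(\bar D_t).$$
Write $E_t=\bar D_t-\Delta$ and $R_t=D_t-\bar D_t$. Both depend only on the batches before iteration $t$. The matrix $E_t$ is supported on $S$, and (6) gives
$$E_{t+1}=P_S\big(E_t-H(E_t)\big)-P_S\,\xi_t(\bar D_t).\tag{14}$$

**Proposition 2 (Property P2).** *For every $t$ and every fixed $Q$ with $\|Q\|_F\le1$, both $\langle Q,E_t\rangle$ and $\langle Q,\xi_t(\bar D_t)\rangle$ have $L_q$ norm at most $\lambda/(4e)$.*

*Proof.* Let $m_t=\sup_{\|Q\|_F\le1}\|\langle Q,E_t\rangle\|_{L_q}$ and $\sigma=12c_1\rho\theta$. Note that
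$$\sigma\le\sigma/\mu=\mu\theta/175\le\lambda/(4e).$$
We show by induction that $m_t\le\sigma/\mu$, starting from $m_0=0$. Assume the bound at time $t$, so that in particular $m_t\le\theta$.

For a fixed vector $\mathbf v$, we have $(E_t\mathbf v)_i=\langle P_S(\mathbf e_i\mathbf v^T),E_t\rangle$ and $\sum_i\|P_S(\mathbf e_i\mathbf v^T)\|_F^2\le d\|\mathbf v\|^2$. By (2) and (12),
$$\big\|\,\|E_t\mathbf v\|\,\big\|_{L_q}\le\sqrt d\,\theta\,\|\mathbf v\|\le\kappa\|\mathbf v\|.$$
The same holds for $E_t^T$. Apply these bounds to the rows of $QB$ and the columns of $AQ$, and use $\|\Delta\|_2\le\kappa$. It follows that $\|QB\bar D_t^T\|_F$ and $\|\bar D_t^TAQ\|_F$ each have $L_q$ norm at most $2\kappa$.

Next, (2) and (12) give
$$\big\|\,\|\bar D_t\|_F\big\|_{L_q}\le F+\sqrt{|S|}\,\theta\le2F.$$
Also $\|E_t\|_2\le d\|E_t\|_\infty$, and the $L_q$ norm of $\|E_t\|_\infty$ is at most $p^{2/q}\theta\le e\theta$. Hence
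$$\big\|\,\|\bar D_t\|_2\big\|_{L_q}\le\kappa+ed\theta\le4\kappa^2/\theta.$$

Now apply (9) and (7) conditionally on the earlier batches, and then take the $L_q$ norm over those batches. Using (13),
$$\|\langle Q,\xi_t(\bar D_t)\rangle\|_{L_q}\le c_1\sqrt{\frac qb}\left(4\kappa+2+\frac{2F+4\sqrt q\,\kappa^2/\theta}{\sqrt b}\right)\le c_1(6\rho+2\rho+4\rho^2)\theta\le\sigma.$$
By (14), (5) and the self-adjointness of $H$, we get $m_{t+1}\le(1-\mu)m_t+\sigma\le\sigma/\mu$. This completes the induction and proves both claims. ∎

Call iteration $t$ *regular* if both of the following hold.

- **(a)** Each of $\|E_{t+1}\|_\infty$, $\|H(E_t)\|_\infty$ and $\|\xi_t(\bar D_t)\|_\infty$ is at most $\lambda/4$.
- **(b)** Each $|N_t(R_t)_{ij}|$ is at most $e$ times the right side of (10) with $D=R_t$.

We have $H(E_t)_{ij}=\langle A\mathbf e_i\mathbf e_j^TB,E_t\rangle$, so Proposition 2 covers every entry in (a). For (b), we apply (10) conditionally on the earlier batches. By (2), an iteration fails to be regular with probability at most $4p^2e^{-q}$.

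Let $\mathcal G_t$ be the event that iterations $0,\dots,t-1$ are regular. It depends only on those iterations, and
$$\Pr(\mathcal G_T)\ge1-\delta/2.\tag{15}$$
On $\mathcal G_t$ we have $|(\bar D_t)_{ij}|\le2|\Delta_{ij}|$ for all $i,j$, and therefore $\bar D_t\in\mathcal K$.

**Proposition 3 (Property P3).** *For $0\le t<T$,*
$$\mathbb E\big[\|R_{t+1}\|_F\mathbf 1_{\mathcal G_{t+1}}\big]\le(1-\mu/2)\,\mathbb E\big[\|R_t\|_F\mathbf 1_{\mathcal G_t}\big]+\zeta.$$

*Proof.* Write $R=R_t$, $V=R-H(R)$ and $N=N_t(R)$. Put $\alpha_i=\|R^TA\mathbf e_i\|$ and $\beta_j=\|RB\mathbf e_j\|$, so that
$$\sum_i\alpha_i^2\le\|R\|_F^2,\qquad\sum_j\beta_j^2\le\|R\|_F^2.\tag{16}$$

We first work on $\mathcal G_{t+1}$. Since $D_t,\bar D_t\in\mathcal K$, we have $\|R\|_F\le4F$ and $\|R\|_2\le4\kappa^2/\theta$. Set $h=ec_1\rho\theta/\kappa$. Condition (b) and (13) give
$$|N_{ij}|\le h(\alpha_i+\beta_j)+8ec_1\rho\theta\le h(\alpha_i+\beta_j)+\lambda/4.\tag{17}$$

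Let $\bar Y=\bar D_t-G_t(\bar D_t)$. Since $N_t(\cdot)$ is linear, the algorithm computes $Z=\varphi(\bar Y+V-N)$.

For $(i,j)\in S$, the entry $\bar Y_{ij}$ equals $(\bar D_{t+1})_{ij}$ and has magnitude at least $\theta-\lambda/4\ge\theta/2$. It is unchanged by $\varphi$, so
$$|Z_{ij}-(\bar D_{t+1})_{ij}|\le(1+\mu/4)\big(|V_{ij}|+|N_{ij}|\big).\tag{18}$$

For $(i,j)\notin S$, we have $(\bar D_{t+1})_{ij}=0$, and (a) and (6) give $|\bar Y_{ij}|\le\lambda/2$. Combining (11), (17) and the inequality $(x-\lambda/4)_+\le x^2/\lambda$, we obtain
$$|Z_{ij}-(\bar D_{t+1})_{ij}|\le(1+\mu/4)\Big(|V_{ij}|+\frac{2h^2}{\lambda}(\alpha_i^2+\beta_j^2)\Big).\tag{19}$$

Let $D'$ be the exact projection of $Z$ onto $\mathcal K$, and let $R'=D'-\bar D_{t+1}$. Because $\bar D_{t+1}\in\mathcal K$, the optimality condition for the projection gives
$$\|R'\|_F^2\le\langle Z-\bar D_{t+1},R'\rangle.$$
The rows and columns of $R'$ have $\ell_1$ norm at most $2L$. By (16), therefore, $\sum_{i,j}(\alpha_i^2+\beta_j^2)|R'_{ij}|\le4L\|R\|_F^2$. Substituting (18) and (19), and using $1+\mu/4\le5/4$, we get
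$$\|R'\|_F^2\le(1+\mu/4)\big(\|V\|_F+\|P_SN\|_F\big)\|R'\|_F+\frac{10h^2L}{\lambda}\|R\|_F^2.$$

The last coefficient equals $320e^2c_1^2\rho^2/\mu$, which is at most $\mu^2/64$. For nonnegative numbers, $x^2\le ax+g$ implies $x\le a+\sqrt g$. Together with (5) and $(1+\mu/4)(1-\mu)\le1-3\mu/4$, this shows that on $\mathcal G_{t+1}$,
$$\|R_{t+1}\|_F\le(1-5\mu/8)\|R\|_F+\tfrac54\|P_SN\|_F+\zeta.\tag{20}$$

It remains to bound the noise on $S$. Condition only on the earlier batches, and use (10) with $q$ replaced by $2$ and with $\|R\|_2\le\|R\|_F$. Summing over $S$ and using (16),
$$\big(\mathbb E\|P_SN\|_F^2\big)^{1/2}\le\sqrt2\,c_1\Big(2\sqrt{\frac db}+\frac{3\sqrt{|S|}}{b}\Big)\|R\|_F.$$
By (12) and (13), both $\sqrt{d/b}$ and $\sqrt{|S|}/b$ are at most $\rho$. The right side is thus at most $8c_1\rho\|R\|_F\le\mu\|R\|_F/10$.

Finally, multiply (20) by $\mathbf 1_{\mathcal G_{t+1}}$, bound this indicator by $\mathbf 1_{\mathcal G_t}$ on the right side, and take expectations. ∎

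The main guarantee now follows.

**Theorem 1.** *For every pair in $\mathcal R(\kappa,\theta,F)$, with probability at least $1-\delta$, the output of Algorithm 1 has the same support and signs as $\Delta$, and $\|\hat\Delta-\Delta\|_\infty\le\theta/3$. The number of samples used from each population is*
$$O\left(\Big(\frac{\kappa^{12}q}{\theta^2}+\frac{\kappa^6F\sqrt q}{\theta}\Big)\log\frac{16F}{\delta\theta}\right),\qquad q=\log\frac{8Tp^2}{\delta}.$$

*Proof.* We have $\|R_0\|_F\le F$, so Proposition 3 gives
$$\mathbb E\big[\|R_T\|_F\mathbf 1_{\mathcal G_T}\big]\le Fe^{-\mu T/2}+2\zeta/\mu\le\delta\theta/8.$$
By Markov's inequality and (15), with probability at least $1-\delta$ both $\mathcal G_T$ and $\|R_T\|_F\le\theta/4$ hold. In that case $\|D_T-\Delta\|_\infty\le\theta/4+\lambda/4<\theta/3$, and the final threshold keeps exactly the entries in $S$. The number of samples is $Tb$. ∎

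For fixed $\kappa$ and $\delta$, we have $q=O(\log p)$ whenever $F/\theta\le e^p$. The bound is then (1) multiplied by $O(\log(2F/\theta))$. If $\theta$ is also fixed and there are at most $s$ changes, we may take $F=\kappa\sqrt s$, so
$$O\big((\log p+\sqrt{s\log p}\,)\log(2s)\big)$$
samples suffice.

### 4.2 Estimation Rate

For Frobenius error a simpler update is enough. Given $n\ge2$ samples, redefine $T=\lceil\kappa^2\log n\rceil$, $b=\lfloor n/T\rfloor$ and $q=\log(8Tp^2/\delta)$. Put
$$\lambda'=ec_1\Big(5\kappa\sqrt{\frac qb}+\frac{F\sqrt q}{b}\Big),\qquad\mathcal K'=\{D:\|D\|_2\le\kappa,\ \|D\|_F\le F\}.$$
Start from $D_0=0$. Let $D_{t+1}\in\mathcal K'$ be within Frobenius distance $\lambda'$ of
$$D'=\arg\min_{D\in\mathcal K'}\ \tfrac12\|D-D_t+G_t(D_t)\|_F^2+\lambda'\|D\|_1.$$

**Theorem 2.** *Suppose $b\ge q$. For every pair in $\mathcal E(\kappa,s,F)$, with probability at least $1-\delta$,*
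$$\|D_T-\Delta\|_F\le F/n+3\kappa^2\lambda'\sqrt s.$$
*For fixed $\kappa$, the squared error is therefore $O\big(sq\,(n^{-1}\log n+F^2n^{-2}\log^2n)\big)$.*

*Proof.* Each $D_t$ lies in $\mathcal K'$ and is independent of the batches of iteration $t$. By (10) and (7), each entry of $\xi_t(D_t)$ has $L_q$ norm at most $\lambda'/e$. So with probability at least $1-\delta$ we have $\|\xi_t(D_t)\|_\infty\le\lambda'$ for all $t<T$.

Write $W=D_t-\Delta$ and $W'=D'-\Delta$. Since $\Delta\in\mathcal K'$, the optimality of $D'$ gives
$$\|W'\|_F^2\le\langle W-H(W)-\xi_t(D_t),W'\rangle+\lambda'\big(\|\Delta\|_1-\|D'\|_1\big).$$
Here $\|\Delta\|_1-\|D'\|_1\le2\|P_SW'\|_1-\|W'\|_1$ and $\|P_SW'\|_1\le\sqrt s\|W'\|_F$. It follows from (5) that
$$\|W'\|_F\le(1-\mu)\|W\|_F+2\lambda'\sqrt s.$$
Adding the tolerance $\lambda'\le\lambda'\sqrt s$ and iterating proves the claim. ∎

## 5 Lower Bounds

We now show that both terms in each upper bound are necessary, for estimators with unlimited computation. Throughout, $\kappa\ge3$ and $p$ exceeds a sufficiently large absolute constant.

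### 5.1 Concealing a Change

Let $r=\lfloor p/4\rfloor$ and $m\le r$. Arrange $2r+2m$ coordinates into pairs $\mathbf w_1,\dots,\mathbf w_r,\mathbf z_1,\dots,\mathbf z_m\in\mathbb R^2$. The remaining coordinates are independent standard normals. Put $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

We construct models whose precision matrices have eigenvalues in $[1/2,3/2]$. Dividing the observations by $\sqrt2$ doubles these matrices and gives (3), without changing any divergence. We compute likelihoods before this rescaling and report $\Delta$ after it.

**The direct model.** Let $v\subseteq[r]$ and $0<a\le1$. The first population is standard normal. In the second, $\mathbf w_k$ has precision $I+aJ/2$ for each $k\in v$, and nothing else changes. Then $\Delta$ consists of one block $aJ$ for each $k\in v$.

**The concealed model.** Let $0<\gamma\le1/8$ and $0<\tau\le1/16$. Set $C=I-\gamma J$ in the first population and $C=I+\gamma J$ in the second. Let $M\in\mathbb R^{m\times r}$ have orthonormal columns in positions $v\subseteq[r]$ and zero columns elsewhere. In both populations, the $\mathbf w_k$ are independent standard normal vectors. Given these, the $\mathbf z_l$ are independent, with
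$$\mathbf z_l\sim\mathcal N\Big(\sqrt\tau\,C^{-1}\sum_kM_{lk}\mathbf w_k,\ C^{-1}\Big).\tag{21}$$

**Lemma 2.** *After rescaling, the concealed model satisfies (3). Its matrix $\Delta$ has a block $4\gamma J$ on each $\mathbf z_l$, a block $-4\tau\gamma J/(1-\gamma^2)$ on each $\mathbf w_k$ with $k\in v$, and no other nonzero entries.*

*Proof.* Expanding the density gives the precision matrix
$$\begin{pmatrix}I+\tau M^TM\otimes C^{-1}&-\sqrt\tau\,M^T\otimes I\\-\sqrt\tau\,M\otimes I&I\otimes C\end{pmatrix}.$$
Its spectral distance from the identity is at most $\max\{8\tau/7,\gamma\}+\sqrt\tau\le3/8$. The off-diagonal blocks are the same in both populations. The matrix $M^TM$ is the diagonal indicator of $v$, and $(I\pm\gamma J)^{-1}=(I\mp\gamma J)/(1-\gamma^2)$. Subtracting and doubling gives the stated $\Delta$. ∎

Thus the edge inside $\mathbf w_k$ changes for $k\in v$, although the marginal law of $\mathbf w_k$ does not. Noticing the change requires detecting the dependence in (21), which is hard when $M$ is dense. In both models, the changed edges form a matching.

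### 5.2 Lower Bound for Recovery

**Theorem 3.** *Let $\theta\le1/32$ and $2\theta\le F\le\sqrt p/2$. If*
$$n\le\frac1{30}\max\Big\{\frac{\log p}{\theta^2},\ \frac{F\sqrt{\log p}}{\theta}\Big\},$$
*then every estimator fails to recover $S$ with probability at least $0.45$ on some pair in $\mathcal R(\kappa,\theta,F)$ whose changed edges form a matching.*

*Proof.* We construct a null model and a mixture of alternatives, each with a support different from that of the null. It suffices to show that the $\chi^2$ divergence of the mixture from the null is at most $0.04$. Their total variation distance is then at most $0.1$, so one of the two testing errors is at least $0.45$.

*Case 1: $F\theta\le\sqrt{\log p}$.* Here $n\le\log p/(30\theta^2)$. Use the direct model with $a=\theta$. The null has $v=\emptyset$, and the alternatives have $v=\{k\}$ with $k$ uniform in $[r]$. These models lie in the class because $\sqrt2\,\theta\le F$.

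The likelihood ratios for distinct $k$ are independent under the null. For one observation, the second moment of each is $(1-\theta^2/4)/\sqrt{1-\theta^2}\le e^{\theta^2}$. Hence $\chi^2\le e^{n\theta^2}/r\le p^{1/30}/r$, which is small for large $p$.

*Case 2: $F\theta>\sqrt{\log p}$.* Here $n\le F\sqrt{\log p}/(30\theta)$. Use the concealed model with $\gamma=1/8$, $\tau=2\theta$ and $m=\lfloor F^2\rfloor\ge F^2/2$. The null has $M=0$. In an alternative, $M$ has one nonzero column. Its position $k$ is uniform in $[r]$, and its value $\mathbf a$ is uniform in $\{\pm m^{-1/2}\}^m$.

By Lemma 2, the nonzero entries of $\Delta$ have magnitude $1/2$ or $64\theta/63$, and $\|\Delta\|_F^2\le(2m+2)/4\le F^2$. So all these models lie in the class.

The likelihood ratio for one observation is
$$\ell_{k,\mathbf a}=\exp\Big(\sqrt\tau\sum_la_l\,\mathbf z_l^T\mathbf w_k-\frac\tau2\,\mathbf w_k^TC^{-1}\mathbf w_k\Big).$$
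Let $(k',\mathbf a')$ be an independent copy of $(k,\mathbf a)$, and put $\omega=\mathbf a^T\mathbf a'$. Integrating over $\mathbf z$ under the null gives
$$\mathbb E_0[\ell_{k,\mathbf a}\ell_{k',\mathbf a'}\mid\mathbf w]=\exp\big(\tau\omega\,\mathbf w_k^TC^{-1}\mathbf w_{k'}\big).$$

In both populations $C^{-1}$ has eigenvalues $\nu\in\{8/9,8/7\}$. Integrate over $\mathbf w$, multiply over all $2n$ observations, and use $(1-y)^{-1}\le e^{2|y|}$ for $y\le1/2$. The result is
$$\prod_\nu(1-2\tau\omega\nu)^{-n}\le e^{9n\tau|\omega|}\quad\text{if }k=k',$$
$$\prod_\nu(1-\tau^2\omega^2\nu^2)^{-n}\le e^{5n\tau^2\omega^2}\quad\text{if }k\ne k'.$$

Since $\omega$ is an average of $m$ independent signs, $\mathbb Ee^{y|\omega|}\le2e^{y^2/(2m)}$ for $y\ge0$, and $\mathbb Ee^{y\omega^2}\le(1-2y/m)^{-1/2}$ for $0\le y<m/2$. Our parameters satisfy
$$10n\tau^2/m\le8\theta^2/3\le0.003,\qquad41n^2\tau^2/m\le0.4\log p.$$
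Consequently, for large $p$,
$$1+\chi^2\le\Big(1-\frac{10n\tau^2}{m}\Big)^{-1/2}+\frac2r\exp\Big(\frac{41n^2\tau^2}{m}\Big)\le1.002+\frac{2p^{0.4}}{r}\le1.04.\qquad∎$$

The restriction $F\le\sqrt p/2$ costs only a factor depending on $\kappa$, because (3) always implies $\|\Delta\|_F\le\kappa\sqrt p$. Theorems 1 and 3 therefore leave a gap of a single factor $O(\log(2F/\theta))$, which we do not know how to remove. In particular, no sample bound polynomial in the degree of $\Delta$, $1/\theta$, $\kappa$ and $\log p$ is possible.

### 5.3 Lower Bound for Estimation

To bound the Frobenius error from below, we conceal many changes at once behind a random rotation. We need one classical calculation.

**Lemma 3.** *Let $\Gamma$ be Haar distributed on the $m\times m$ orthogonal matrices. For $0\le y<1$ and a positive integer $k$,*
$$\mathbb E\det(I-y\Gamma)^{-k}\le(1-y^2)^{-k(k+1)/2}.$$

*Proof.* By Molien's formula, the left side equals $\sum_jy^j\dim\mathcal I_j$. Here $\mathcal I_j$ is the space of orthogonally invariant homogeneous polynomials of degree $j$ in $k$ vectors of $\mathbb R^m$. The first fundamental theorem for the orthogonal group (Weyl, 1939) says that every such invariant is a polynomial in the $k(k+1)/2$ inner products of the vectors. Counting monomials in these quadratic generators gives the bound. ∎

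**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $4\le s\le p/4$ and $0<F\le\sqrt s$. For every estimator $\hat\Delta$, there is a pair in $\mathcal E(\kappa,s,F)$ on which, with probability at least $1/2$,*
$$\|\hat\Delta-\Delta\|_F^2\ge c\min\Big\{F^2,\ s\log\frac ps\cdot\Big(\frac1n+\frac{F^2}{n^2}\Big)\Big\}.$$

*Proof.* Take $m=\lfloor s/4\rfloor$, so that $m\ge s/8$ and $r\ge4m$. The Gilbert–Varshamov bound (Massart, 2007, Lemma 4.10) gives a family $\mathcal V$ of $m$-subsets of $[r]$ whose symmetric differences have size at least $m/2$, with
$$\log|\mathcal V|\ge0.2\,m\log(r/m)\gtrsim s\log(p/s).$$

Suppose each $v\in\mathcal V$ is assigned a model, or a mixture of models, with difference matrix $\Delta_v$. Suppose also that the resulting laws of the data all have Kullback–Leibler divergence at most $\frac14\log|\mathcal V|$ from one reference law. For large $p$, Fano's inequality then forces an error of at least $\frac12\min_{v\ne v'}\|\Delta_v-\Delta_{v'}\|_F$ with probability at least $1/2$ on one of the models. We apply this twice.

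*The first term.* Use the direct model with $a^2=c'\min\{F^2/s,\log(p/s)/n\}$, where $c'$ is a small absolute constant. These models lie in the class. Each has divergence at most $nma^2$ from the model with $v=\emptyset$, and $\|\Delta_v-\Delta_{v'}\|_F^2\ge ma^2$. This gives a lower bound of order $\min\{F^2,s\log(p/s)/n\}$.

*The second term.* Use the concealed model with
$$\gamma=\frac{F}{8\sqrt s},\qquad\tau=c'\min\Big\{1,\frac{\sqrt{s\log(p/s)}}{n}\Big\},$$
and let the columns of $M$ in $v$ form a Haar orthogonal matrix $\Gamma$. By Lemma 2, $\Delta_v$ does not depend on $\Gamma$. It has $4m\le s$ nonzero entries, and $\|\Delta_v\|_F^2\le16s\gamma^2\le F^2$. Moreover,
$$\|\Delta_v-\Delta_{v'}\|_F^2\ge16m\tau^2\gamma^2\ge\tau^2F^2/32.$$

As the reference law, make $\mathbf w$ and $\mathbf z$ independent while keeping their marginals. These marginals do not depend on $v$ or $\Gamma$.

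In the eigenbasis of $J$, each observation splits into two independent parts, one for each eigenvalue $\nu=1/(1\pm\gamma)$ of $C^{-1}$. After standardization, the relevant coordinates of each part have covariance $I+K_\Gamma$, where
$$K_\Gamma=\sqrt{y_\nu}\begin{pmatrix}0&\Gamma^T\\\Gamma&0\end{pmatrix},\qquad y_\nu=\frac{\tau\nu}{1+\tau\nu}\le2\tau.$$
Under the reference law, their covariance is $I$. A Gaussian integral shows that the product of the likelihood ratios for $\Gamma$ and $\Gamma'$ has expectation
$$\det(I-K_\Gamma K_{\Gamma'})^{-1/2}=\det(I-y_\nu\Gamma^T\Gamma')^{-1}.$$

The matrix $\Gamma^T\Gamma'$ is again Haar distributed. For all $2n$ observations, the Cauchy–Schwarz inequality and Lemma 3 with $k=4n$ give
$$1+\chi^2=\mathbb E\prod_\nu\det(I-y_\nu\Gamma)^{-2n}\le(1-4\tau^2)^{-2n(4n+1)}\le e^{80n^2\tau^2}.$$
The Kullback–Leibler divergence is at most $\log(1+\chi^2)\le80n^2\tau^2$, which is below $\frac14\log|\mathcal V|$ when $c'$ is small. This gives a lower bound of order $F^2\min\{1,s\log(p/s)/n^2\}$.

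The larger of the two lower bounds proves the theorem. ∎

The zero estimator has squared error at most $F^2$. Hence, for fixed $\kappa$ and wherever both apply, Theorems 2 and 4 identify the minimax squared Frobenius error as
$$\min\Big\{F^2,\ \frac sn+\frac{sF^2}{n^2}\Big\}$$
up to logarithmic factors. The term $sF^2/n^2$ is negligible under the customary assumption that $\Delta$ has bounded Frobenius norm, and it exceeds $s/n$ as soon as $F^2>n$.

## References

T. T. Cai and L. Zhang. A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Annals of Statistics*, 49, 2021.

G. Dasarathy, P. Shah, B. N. Bhaskar and R. D. Nowak. Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Transactions on Information Theory*, 61, 2015.

A. Gangrade, B. Nazer and V. Saligrama. Lower bounds for two-sample structural change detection in Ising and Gaussian models. *Allerton Conference*, 2017.

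H.-Y. Gao and A. G. Bruce. WaveShrink with firm shrinkage. *Statistica Sinica*, 7, 1997.

C.-J. Hsieh, M. A. Sustik, I. S. Dhillon and P. Ravikumar. Sparse inverse covariance matrix estimation using quadratic approximation. arXiv:1306.3212, 2013.

Y. I. Ingster, A. B. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4, 2010.

P. Jain, P. Netrapalli and S. Sanghavi. Low-rank matrix completion using alternating minimization. *STOC*, 2013.

B. Jiang, X. Wang and C. Leng. A direct approach for sparse quadratic discriminant analysis. *Journal of Machine Learning Research*, 19, 2018.

S. Liu, T. Suzuki, R. Relator, J. Sese, M. Sugiyama and K. Fukumizu. Support consistency of direct sparse-change learning in Markov networks. *Annals of Statistics*, 45, 2017.

P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics*, 45, 2017.

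P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics*, 43, 2015.

H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

P. Xu and Q. Gu. Semiparametric differential graph models. *NIPS*, 2016.

H. Yuan, R. Xi, C. Chen and M. Deng. Differential network analysis via lasso penalized D-trace loss. *Biometrika*, 104, 2017.

C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38, 2010.

S. D. Zhao, T. T. Cai and H. Li. Direct estimation of differential networks. *Biometrika*, 101, 2014.
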